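# A Short Proof of the Sample Efficiency Bounds for Bayesian Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Information Gain (LIG) is an acquisition function for training surrogates of stochastic simulators. Wu et al. analyze it for a normalized linear random feature map in dimension $d$. After $k$ queries, they bound the estimation error by $\mathcal O(\sigma d/\sqrt k)$ for greedy selection and by $\mathcal O(\sigma d^2/\sqrt k)$ for random sampling. Their argument depends on the Marchenko–Pastur law and on the condition number of a Gaussian matrix. We give a short, self-contained proof that needs neither. The random design is a product of three matrices, so it has an explicit right inverse. Applying this inverse to one Gaussian vector reduces the problem to moments of chi-square variables. The proof has explicit constants, and it improves the rate for random sampling to $\mathcal O(\sigma d^{3/2}/\sqrt k)$ at any fixed confidence level.

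## 1 Introduction

A surrogate for an expensive simulator has to learn from few runs, so the choice of runs matters. Wu et al. [1] choose them by the information they carry about a latent variable. Their main theorem bounds the error of this greedy rule, and of random sampling, in a linear model of a network's last layer.

The greedy half of that theorem is elementary, and the difficulty lies in the random half. There the proof in [1] bounds the error by the smallest singular value of the design. It then estimates this value with two substantial results from random matrix theory, one of them asymptotic. In addition, every feature vector is divided by its own random length, and neither result accounts for this directly.

We avoid estimating singular values. The error is controlled by the trace of the posterior covariance, and this trace is controlled by *any* right inverse of the design. The design is $\Psi\Theta D^{-1}$, where $\Psi$ is the feature matrix, $\Theta$ holds the inputs, and the diagonal matrix $D$ holds the lengths. We invert the three factors one at a time. A single projection argument handles both $\Psi$ and $\Theta$, and Cauchy–Schwarz handles $D$. Our contributions are:

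- A complete proof of Theorem 1 of [1] from Gaussian integrals, rotation invariance, and the inequalities of Markov, Cauchy–Schwarz and Paley–Zygmund.
- Finite-sample bounds that treat the normalization exactly and give both original rates with probability tending to one as $d\to\infty$.
- An improvement of the random sampling bound by a factor $\sqrt d$, from the same argument.

## 2 Related Work

**Bayesian Active Learning and Experimental Design.** The model and the theorem are due to Wu et al. [1], whose proof is the only earlier one we know. We keep their observation that the greedy rule always queries a bottom eigenvector. Liu et al. [2] study when greedy information gain is optimal in linear Gaussian models. Mussmann [3] compares greedy risk minimization with the best subset of a finite pool. These two works ask about optimality, whereas our question concerns rates under random features.

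**Ridge Regression.** Hsu et al. [4] bound quadratic forms in sub-Gaussian noise by averaging over an auxiliary Gaussian vector. Our Lemma 1 is a short case of their argument. Mourtada and Rosasco [5] give an elementary analysis of the expected prediction risk under random design. Turning that risk into parameter error still requires a lower bound on the covariance of the normalized features. Our argument never uses this covariance. Its comparison with an arbitrary right inverse is the idea behind the Gauss–Markov theorem.

**Gaussian Random Matrices.** Sharp condition number estimates were obtained from the joint density of the singular values [6]. The inverse of a square Gaussian matrix is also known to have Frobenius norm of order $\sqrt d$ (see [7]). We use neither result. Our Lemma 2 is a classical fact about Wishart matrices [8]. Its proof in the square case, and the idea of testing an inverse on a random vector, appear in Sankar et al. [9, Lemma 3.2 and Theorem 3.3]. Our addition is to run this test on a right inverse of the whole normalized design, which replaces both spectral estimates of [1] at once.

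## 3 Methodology

### 3.1 Bayesian Active Learning

We work in the model of [1, Appendix A.2]. Let $\Psi\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,1)$ entries. An input $\theta\ne0$ has the normalized feature $\phi(\theta)=\Psi\theta/\|\Psi\theta\|$. In round $s$ we choose $\theta_s$ and observe
$$X_s=\langle\phi(\theta_s),z^*\rangle+\epsilon_s .$$
The noise variables are independent of one another, of $\Psi$, and of any randomness used to choose inputs. They are $\sigma$-sub-Gaussian, meaning that $\mathbb E e^{t\epsilon_s}\le e^{\sigma^2t^2/2}$ for all real $t$.

Let $A_k\in\mathbb R^{d\times k}$ have columns $\phi(\theta_1),\dots,\phi(\theta_k)$. The learner uses a Gaussian likelihood of variance $\sigma^2$ and the prior $\mathcal N(0,\sigma^2I/m)$, where $m>0$. Its posterior is $\mathcal N(\hat z_k,\sigma^2V_k^{-1})$, with
$$V_k=mI+A_kA_k^{\mathsf T},\qquad \hat z_k=V_k^{-1}\sum_{s=1}^kX_s\,\phi(\theta_s).$$
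We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

### 3.2 Acquisition Functions

**Random Sampling.** The inputs are independent $\mathcal N(0,I_d)$ vectors, independent of $\Psi$.

**Latent Information Gain (LIG).** The greedy rule maximizes $\mathrm{KL}\big(p(z\mid\hat x,\theta)\,\|\,p(z)\big)$, averaged over the predicted output $\hat x$. Here $p(z)$ is the current posterior. The following equivalence is stated in [1].

**Proposition 1.** *The averaged KL divergence and the predictive variance have the same maximizers as $\phi(\theta)^{\mathsf T}V_k^{-1}\phi(\theta)$.*

Appendix A.1 contains the calculation. This score does not involve the observations, and ties may be broken by any rule that does not use them. Under both acquisition rules, therefore, $A_k$ is independent of the noise.

### 3.3 Theoretical Analysis

As in [1], the $\mathcal O$-notation suppresses the bias caused by the prior. The formal statement displays this term, which is of order $1/k$.

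**Theorem 1.** *With probability tending to one as $d\to\infty$, the error $\|\hat z_k-z^*\|$ is $\mathcal O(\sigma d/\sqrt k)$ under the greedy rule and $\mathcal O(\sigma d^2/\sqrt k)$ under random sampling. At any fixed confidence level, the error under random sampling is $\mathcal O(\sigma d^{3/2}/\sqrt k)$.*

To see where the exponent $3/2$ comes from, follow a standard Gaussian vector through the right inverse $D\Theta^+\Psi^{-1}$. Its length starts near $\sqrt d$. The three factors typically multiply this length by about $1$, $1/\sqrt k$ and $d$, in that order. Appendix A.2 gives the formal statement and the full proof.

## 4 Conclusion

We proved the sample efficiency theorem of [1] by writing down a right inverse of the design and testing it on one random vector. No result on the spectrum of a random matrix is needed. The argument also shows that the $d^2$ rate for random sampling is not tight, so the two upper bounds differ by a factor $\sqrt d$ rather than $d$. As in [1], both results are upper bounds, and we do not prove a lower bound for random sampling.

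## A Theoretical Analysis

### A.1 Latent Information Gain

**Proof of Proposition 1.** Put $\phi=\phi(\theta)$, $q=\phi^{\mathsf T}V_k^{-1}\phi$ and $r=\hat x-\langle\phi,\hat z_k\rangle$. The posterior variance of $\langle\phi,z\rangle$ is $\sigma^2q$.

Observing $\hat x$ adds $\phi\phi^{\mathsf T}$ to $V_k$ and moves the mean by $rV_k^{-1}\phi/(1+q)$. The formula for the divergence between two Gaussians gives
$$2\,\mathrm{KL}=\Big[\log(1+q)-\frac q{1+q}\Big]+\frac{q}{1+q}\cdot\frac{r^2}{\sigma^2(1+q)} .$$
The bracket is strictly increasing in $q$. The mean of $r^2$ is $\sigma^2q$ if $\hat x=\langle\phi,z\rangle$, and $\sigma^2(1+q)$ if $\hat x$ also includes observation noise. In both cases the mean of the last term increases with $q$. ∎

### A.2 Sample Efficiency of Active Learning

Write $A=A_k$ and $V=V_k$, and let $\lambda$ be the smallest eigenvalue of $V$. Directly from the definitions,
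$$AA^{\mathsf T}\preceq V,\qquad 1/\lambda\le\operatorname{tr}V^{-1}\le d/\lambda. \tag{1}$$
Fix $0<\delta<1$ and put $L=\log(1/\delta)$. We use two lemmas, both proved after the theorem.

**Lemma 1.** *Conditionally on $A$, with probability at least $1-\delta$,*
$$\|\hat z_k-z^*\|\le\sigma\sqrt{2\operatorname{tr}V^{-1}+4L/\lambda}+m\|z^*\|/\lambda .$$

**Lemma 2.** *Let $G\in\mathbb R^{d\times n}$, with $n\ge d$, have independent $\mathcal N(0,1)$ entries, and put $G^+=G^{\mathsf T}(GG^{\mathsf T})^{-1}$. For a fixed unit vector $v$, the law of $G^+v$ is rotation invariant, and $\|G^+v\|^{-2}\sim\chi^2_{n-d+1}$.*

**Theorem 1 (Formal statement).** *Let $k\ge2d+6$. Under the greedy rule, with probability at least $1-\delta$,*
$$\|\hat z_k-z^*\|\le2\sigma\sqrt{\frac{d(d+2L)}k}+\frac{2md\,\|z^*\|}k. \tag{2}$$
*Under random sampling, with probability at least $1-12\delta$,*
$$\|\hat z_k-z^*\|\le\sigma\sqrt{(2+4L)\,\tau}+m\|z^*\|\,\tau,\qquad\text{where }\ \tau=\frac{72\,d^3}{\delta^3k}. \tag{3}$$

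**Proof of Theorem 1.**

**Random sampling.** By Lemma 1 and (1), it suffices to show that $\mathbb P(\operatorname{tr}V^{-1}>\tau)\le11\delta$.

Let $\Theta=[\theta_1,\dots,\theta_k]$ and $D=\operatorname{diag}(\|\Psi\theta_1\|,\dots,\|\Psi\theta_k\|)$. Almost surely, $A=\Psi\Theta D^{-1}$ has the right inverse
$$R=D\,\Theta^+\Psi^{-1}.$$
By (1) we have $\|V^{-1/2}A\|\le1$, so
$$\operatorname{tr}V^{-1}=\|V^{-1/2}AR\|_F^2\le\|R\|_F^2. \tag{4}$$

Take an independent $g\sim\mathcal N(0,I_d)$. Write $\Psi^{-1}g=\|g\|\,w/\gamma$, where $\|w\|=1$ and $\gamma>0$, and put $y=\Theta^+w$. Then
$$\gamma^2\|Rg\|^2=\sum_{s=1}^k\|g\|^2\,\|\Psi\theta_s\|^2\,y_s^2. \tag{5}$$
Each factor in (5) has an explicit law.

- Lemma 2 for $\Psi$, given $g$, shows that $\gamma^2\sim\chi_1^2$. Hence $\mathbb P(\gamma<\delta)\le\delta$.
- Lemma 2 for $\Theta$, given $(\Psi,g)$, shows that $y$ is a uniform unit vector in $\mathbb R^k$ divided by an independent $\chi_{k-d+1}$ variable. Hence
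$$\mathbb Ey_s^4=\frac3{k(k+2)}\cdot\frac1{(k-d-1)(k-d-3)}\le\frac{12}{k^4}.$$
- The variable $\|g\|^2\|\Psi\theta_s\|^2$ is the product of the three independent $\chi^2_d$ variables $\|g\|^2$, $\|\theta_s\|^2$ and $\|\Psi\theta_s\|^2/\|\theta_s\|^2$. Its second moment is $(d(d+2))^3\le27d^6$.

By Cauchy–Schwarz, the mean of (5) is at most $k\sqrt{27d^6\cdot12/k^4}=18d^3/k$. By Markov's inequality, (5) exceeds $18d^3/(\delta k)$ with probability at most $\delta$. Together with the bound on $\gamma$, this gives
$$\mathbb P\big(\|Rg\|^2>\tau/4\big)\le2\delta .$$

Given $R$, the variable $\|Rg\|^2$ has mean $\|R\|_F^2$ and second moment $\|R\|_F^4+2\|R^{\mathsf T}R\|_F^2\le3\|R\|_F^4$. The Paley–Zygmund inequality states that $\mathbb P(Y\ge\mathbb EY/4)\ge\frac9{16}(\mathbb EY)^2/\mathbb EY^2$ for $Y\ge0$ with $0<\mathbb EY^2<\infty$. So $\|Rg\|^2\ge\|R\|_F^2/4$ with conditional probability at least $3/16$, and
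$$\mathbb P\big(\|R\|_F^2>\tau\big)\le\tfrac{16}3\,\mathbb P\big(\|Rg\|^2>\tau/4\big)\le11\delta .$$
With (4), this proves (3).

**Greedy selection.** The matrix $\Psi$ is almost surely invertible, so every unit vector is a feature. By Proposition 1, round $s+1$ selects a unit eigenvector for the smallest eigenvalue of $V_s$. The update raises one copy of this eigenvalue by $1$ and leaves the others unchanged. Since $V_0=mI$, we get $\lambda=m+\lfloor k/d\rfloor\ge k/(2d)$. Lemma 1 and (1) now give (2). ∎

**Proof of Lemma 1.** Let $\epsilon=(\epsilon_1,\dots,\epsilon_k)^{\mathsf T}$ and $N=V^{-1}A\epsilon$. Then $\hat z_k-z^*=N-mV^{-1}z^*$, and the last term has norm at most $m\|z^*\|/\lambda$. For every $v\in\mathbb R^d$, the sub-Gaussian assumption and (1) give
$$\mathbb Ee^{\langle v,N\rangle}\le e^{\sigma^2\|A^{\mathsf T}V^{-1}v\|^2/2}\le e^{\sigma^2v^{\mathsf T}V^{-1}v/2}.$$
Average over $v\sim\mathcal N\big(0,\frac{\lambda}{2\sigma^2}I\big)$. If $\lambda_1,\dots,\lambda_d$ are the eigenvalues of $V$, the result is
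$$\mathbb Ee^{\lambda\|N\|^2/(4\sigma^2)}\le\prod_{i=1}^d\Big(1-\frac\lambda{2\lambda_i}\Big)^{-1/2}\le e^{(\lambda/2)\operatorname{tr}V^{-1}},$$
where we used $(1-x)^{-1/2}\le e^x$ on $[0,\frac12]$. By Markov's inequality, $\|N\|^2\le\sigma^2(2\operatorname{tr}V^{-1}+4L/\lambda)$ with probability at least $1-\delta$. ∎

**Proof of Lemma 2.** For orthogonal $O$ and $Q$, the matrix $OGQ$ has the law of $G$, and $(OGQ)^+=Q^{\mathsf T}G^+O^{\mathsf T}$. So the law of $G^+v$ is rotation invariant and is the same for all unit vectors $v$.

Take $v=e_1$. The vector $G^+e_1$ lies in the row space of $G$, is orthogonal to rows $2,\dots,d$, and has inner product $1$ with the first row. It therefore equals $p/\|p\|^2$, where $p$ is the projection of the first row onto the orthogonal complement of the other rows. This complement is independent of the first row and almost surely has dimension $n-d+1$. Hence $\|G^+e_1\|^{-2}=\|p\|^2\sim\chi^2_{n-d+1}$. ∎

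**The rates in Section 3.3.** These follow by choosing $\delta$.

- For $\delta=e^{-d}$, the first term of (2) is at most $4\sigma d/\sqrt k$. The failure probability is at most $e^{-d}$.
- For $\delta=d^{-1/4}$ and $d\ge2$, the first term of (3) is at most $17\sigma d^2/\sqrt k$, because $2+\log d\le4d^{1/4}$. The failure probability is at most $12d^{-1/4}$.
- For fixed $\delta$, the first term of (3) is $\mathcal O(\sigma d^{3/2}/\sqrt k)$ in every dimension.

The second terms of (2) and (3) decay like $1/k$. For large $k$, the regime considered in [1], they are smaller than the first terms. The rates then hold with constants independent of $m$ and $z^*$.

If the constants may depend on $m$ and $\|z^*\|/\sigma$, the rates hold for every $k\ge1$. Indeed, $\lambda\ge m$ and (1) show that the second term in Lemma 1 is at most $\sqrt m\,\|z^*\|/\sigma$ times the first, which covers $k\ge2d+6$. For $k<2d+6\le8d$, Lemma 1 with $V\succeq mI$ and $\delta=e^{-d}$ bounds the error of either rule by $\sigma\sqrt{6d/m}+\|z^*\|=\mathcal O(\sigma d/\sqrt k)$.
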